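# Exact Search for Strongly Correlated Association Rules over Weakly Dependent Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Morishita and Nakaya find the conjunction of Boolean tests with the largest chi-squared value by pruning a search tree with a convexity bound. That bound and its count-based refinements can leave $d^{\Omega(1/\theta)}$ nodes, even on $d$ independent attributes whose values all have frequency at least $\theta$. We replace the bound by a deterministic procedure. Given $n$ records, it computes the exact optimum of a subtree if that optimum is at least $\varepsilon n$, and otherwise certifies that it is smaller. Its correctness needs no independence assumption.

For a large enough sample from a distribution of bounded dependency degree, and any objective attribute whose two classes each hold a constant fraction of the records, the time is $n\,d^{O(\log(2/\varepsilon))}(1/\theta)^{O_\varepsilon(1/\theta)}$. The exponent of $d$ thus no longer grows with $1/\theta$ or with the length of the rules. A similar bound holds for high-temperature Ising models. We also prove an exponential separation from the earlier bounds, and conditional lower bounds that limit further improvement.

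## 1 Introduction

An analyst who reports the best rule in a database must also exclude all the other rules. This second task is often the expensive one, since most conjunctions are useless but few can be recognized as useless from their record counts. This paper gives a way of excluding them without enumerating them.

### Correlated Association Rules

Consider rules $X\Rightarrow(Y=1)$, where $Y$ is a fixed objective attribute and $X$ is a conjunction of tests $A_i=0$ or $A_i=1$. Morishita and Nakaya [13] ask for the rule whose contingency table has the largest $\chi^2$ value. They show that the problem is NP-hard and solve it by branch-and-bound search.

Their pruning theorem [13, Theorem 3.2] concerns a subtree whose conjunctions all contain a fixed part $F$. It says that none of them scores more than the better of two ideal selections: the positive records meeting $F$, and the negative records meeting $F$. We call this the *convexity bound*. It is the theorem that we improve.

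### Motivating Example

**Example 1.1** Let $A_1,\dots,A_d$ be independent. The first two are fair bits, and $Y=A_1\oplus A_2$. Every other attribute represents an item bought with a small probability $q$. The best rules test $A_1$ and $A_2$ and have $\chi^2\approx n/3$.

Now let $F$ consist of about $1/(20q)$ tests $A_i=0$ with $i\ge3$. Per thousand records, its table is roughly as follows.

| | $Y=1$ | $Y=0$ | Sum |
|---|---|---|---|
| $F$ holds | 475 | 475 | 950 |
| $F$ fails | 25 | 25 | 50 |
| Sum | 500 | 500 | 1000 |

Table 1: A Useless Conjunction That Is Not Pruned

Here $\chi^2=0$, but the convexity bound is about $0.9n$. Every such $F$ survives, even if the optimum is known in advance. ∎

The tests in $F$ only thin out both classes in the same proportion, and by convexity such thinning cannot raise $\chi^2$. The difficulty is to certify that a test does nothing else inside *every* good conjunction. Tests cannot be screened one at a time, since $A_1$ alone is also independent of $Y$. Moreover, the tests may depend strongly on each other.

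### Related Work

Morishita and Sese [14] carried the convexity bound over to itemset lattices. Grosskreutz et al. [10] studied the tightest bounds obtainable from ideal selections of records. Nijssen et al. [15] sharpened the bound by also counting the records that no conjunction of the subtree can exclude. Theorem 4.2 below applies to all these bounds. For a linear objective, Eckstein and Goldberg [6] exploit records that the remaining tests cannot separate. To our knowledge, no earlier exact method is known to keep the exponent of $d$ bounded as the rules get longer, even for independent attributes.

Exponents of order $\log(1/\varepsilon)$ are known in learning theory. Blais et al. [2] and Feldman and Kothari [9] learn conjunctions agnostically in time $d^{O(\log(1/\varepsilon))}$ under product distributions. Chandrasekaran et al. [4] extend low-degree learning to high-temperature models. These methods return an approximate predictor that need not be a conjunction, so they do not identify the optimal rule.

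We borrow several ideas. Truncated inclusion–exclusion under limited independence is due to Even et al. [8], and inclusion–exclusion bounds for itemsets appear in [3]. Comparing a rule with its sub-rules goes back to Bayardo et al. [1]. Our linked families resemble Webb's productive itemsets [16], which must show dependence across every bipartition. Turning a maximal packing into a hitting set is standard in parameterized algorithms.

### Overview

We merge dependent tests into *clusters*, so that every conjunction splits into clusters any $t$ of which are nearly independent. Here $t=O(\log(1/\varepsilon\sigma))$, and $\sigma$ is a lower bound on the variance of $Y$. We then prove a deletion bound (Theorem 3.1). A conjunction with $\chi^2\ge\varepsilon n$ can be strictly improved unless each of its clusters interacts with the objective in a group of size at most $t$.

The number of conjunctions that survive is controlled by a parameter $\nu$, which measures how many disjoint conjunctions vary together. Our main result (Theorem 3.2) finds the best conjunction of at most $k$ tests in any subtree, provided its value is at least $\varepsilon n$, in time
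$$n\,d^{O(t)}\,(k^t\nu)^{O(k)}.$$

Section 4 shows that for samples from weakly dependent distributions, $\nu$ is bounded independently of $d$ and no limit on the length has to be imposed. We claim no gain when $\nu$ is comparable to $d$ or when the optimum is a tiny fraction of $n$.

## 2 Preliminaries

### Records, Tests, and Nodes

A relation consists of $n$ records with $d\ge2$ Boolean conditional attributes and a Boolean objective $Y$. Unless stated otherwise, $\mathrm E$, $\mathrm{Var}$ and $\mathrm{Cov}$ refer to a uniformly chosen record.

A conjunction is a set $S$ of tests, and $1_S$ indicates the records that meet it. Contradictory conjunctions have $\chi^2=0$ and are ignored. Two conjunctions are *disjoint* if they use no common attribute.

Put $\pi=\mathrm EY$. We are given $\theta,\sigma>0$ such that every test fails on at least $\theta n$ records and $\pi(1-\pi)\ge\sigma$. Such numbers can be read off any relation without constant columns.

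A *node* is a pair $(F,U)$ of sets of fixed and free tests with $F\cap U=\emptyset$. It stands for all the conjunctions $F\cup S$ with $S\subseteq U$. The subtrees of the search tree of [13] have this form. The whole problem is the node in which every test is free.

### Chi-squared Value

Suppose that a set of records contains $un$ positive and $vn$ negative records. Then $\psi=\chi^2/n$ is the fraction of the variance of $Y$ explained by membership in the set:
$$\psi(u,v)=1-\frac{h(u,v)+h(\pi-u,\,1-\pi-v)}{\pi(1-\pi)},\qquad h(x,y)=\frac{xy}{x+y},\tag{1}$$
where $h(0,0)=0$. We write $\psi(S)$ and $\chi^2(S)$ for the values of a conjunction $S$.

**Proposition 2.1** We have $\psi(0,0)=\psi(\pi,1-\pi)=0$, and $\psi(cu,cv)\le c\,\psi(u,v)$ for $0\le c\le1$. Moreover,
$$|\psi(u,v)-\psi(u',v')|\le(|u-u'|+|v-v'|)/\sigma .$$
In particular, $\psi(S)\le \mathrm E1_S/\sigma$.

**Proof:** The two zeros follow from (1). Since $h$ is concave, $\psi$ is convex, which gives the first inequality. The partial derivatives of $h$ lie in $[0,1]$, so those of the numerator in (1) lie in $[-1,1]$. ∎

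### Redundancy

Fix a threshold $0<\varepsilon\le1$ and a length $k\ge2$. Set
$$\delta=\frac{\varepsilon\sigma}{24},\quad b=\lceil\ln(1/\delta)\rceil,\quad r=4b+4,\quad t=r+2,\quad \eta=\frac{\delta\theta}{t^2(2k+2)^t}.$$
Note that $t$ depends only on $\varepsilon\sigma$.

The *redundancy* $\nu$ of the relation is the largest $M$ for which there are pairwise disjoint nonempty conjunctions $T_1,\dots,T_M$, each with at most $k$ tests, and a choice of signs such that
$$\mathrm{Var}\Big(\frac1M\sum_{i=1}^M\pm1_{T_i}\Big)\ge\eta^2 .$$
We put $\nu=1$ if there is no such $M$. The objective column does not enter this condition, and our algorithm never computes $\nu$.

**Proposition 2.2** For every function $g$ from the records to $[0,1]$, there is a set $H(g)$ of at most $2k\nu$ tests with the following property. Every conjunction $T$ with $|T|\le k$ and $|\mathrm{Cov}(g,1_T)|\ge\eta$ contains a test of $H(g)$.

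**Proof:** Take a maximal pairwise disjoint family of such conjunctions. If it is nonempty, a suitably signed average of its indicators has covariance at least $\eta$ with $g$. By Cauchy–Schwarz this average has variance at least $\eta^2$, so the family has at most $\nu$ members. Let $H(g)$ contain both tests on every attribute used by the family. Maximality gives the property. ∎

### Length of Conjunctions

The limit $k$ can be certified from the data. Consider the $d\times d$ matrix of absolute correlation coefficients of the conditional attributes, and let $\rho_k$ be the largest sum of $k$ entries in one row.

**Proposition 2.3** If $\rho_k<\varepsilon\sigma\theta k$, then every conjunction with at least $k$ tests has $\chi^2<\varepsilon n$.

**Proof:** Take $k$ of its tests. Let $Z$ be the sum of their failure indicators, each divided by its standard deviation. Then $\mathrm EZ\ge k\sqrt\theta$ and $\mathrm{Var}\,Z\le k\rho_k$. Chebyshev's inequality gives $\Pr[Z=0]\le\rho_k/(k\theta)<\varepsilon\sigma$. Now apply Proposition 2.1. ∎

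When the user sets no limit on the length, we take the least $k\in\{2,\dots,d\}$ that passes this check, or $k=d$ if none does.

## 3 Exact Search by Clusters

### Linked Families

Consider a family of at least $2$ and at most $t$ functions from the records to $[0,1]$. We call it *linked* if, for every split into two nonempty parts, the product of some members of the first part and the product of some members of the second have covariance at least $\eta$ in absolute value. A conjunction takes part in a family through its indicator.

**Example 3.1** Let $A_1,A_2,A_4$ be independent fair bits, and let $A_3=A_1\oplus A_2$. The tests $A_1=1$, $A_2=1$ and $A_3=0$ are pairwise independent. They are nevertheless linked, because each has covariance $1/8$ with the product of the other two. Adding $A_4=1$ gives a family that is not linked. ∎

**Lemma 3.1** Let $f,f_1,\dots,f_m$ take values in $[0,1]$, where $m<t$. If no linked subfamily contains $f$, then $|\mathrm{Cov}(f,f_1\cdots f_m)|\le2m\eta$.

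**Proof:** We use induction on $m$. The case $m=0$ is trivial. For $m\ge1$ the whole family is not linked, so some split has all its covariances below $\eta$ in absolute value. Let $P$ be the product of the $f_i$ on the side of $f$, and let $P'$ be the product of the other side. Then
$$\mathrm{Cov}(f,PP')=\mathrm{Cov}(fP,P')-\mathrm Ef\cdot\mathrm{Cov}(P,P')+\mathrm EP'\cdot\mathrm{Cov}(f,P).$$
The first two terms are each at most $\eta$ in absolute value. The third is at most $2(m-1)\eta$ by induction. ∎

### Clusters and Candidates

We define *clusters* recursively.

- Every single test is a cluster.
- If pairwise disjoint clusters form a linked family and have at most $k$ tests in total, their union is a cluster.

Now fix a node $(F,U)$. Its two *anchors* are $g_+=Y1_F$ and $g_-=(1-Y)1_F$.

A *candidate* is a set of pairwise disjoint clusters inside $U$, with at most $k$ tests in total, in which every cluster belongs to a linked family made of one anchor and some clusters of the set. The empty set is a candidate.

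### The Deletion Bound

The next theorem replaces the convexity bound. It compares a conjunction with one of its own sub-conjunctions, and it makes no assumption on the dependence between attributes.

**Theorem 3.1** Let $S\subseteq U$, $|S|\le k$ and $\chi^2(F\cup S)\ge\varepsilon n$. If $S$ is not the union of a candidate, then there is a nonempty $Q\subseteq S$ such that, with $p=1-\mathrm E1_Q\ge\theta$,
$$\chi^2(F\cup S)\le(1-p)\,\chi^2(F\cup(S\setminus Q))+p\,\frac{\varepsilon n}{2}.\tag{2}$$
In particular, deleting $Q$ strictly increases the chi-squared value.

**Proof:** Start from the partition of $S$ into single tests. As long as some parts form a linked family, merge them. We end with a partition into clusters $Q_0,\dots,Q_m$ that has no linked subfamily. It is not a candidate, so some part, say $Q=Q_0$, lies in no linked family made of an anchor and parts.

Put $x_i=1-1_{Q_i}$ and $p_i=\mathrm Ex_i$, so that $p=p_0$. For an index set $I$, write $x^I=\prod_{i\in I}x_i$ and $p^I=\prod_{i\in I}p_i$.

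*Step 1: short products.* Let $|I|\le r$. Expand $x^I$ into at most $2^r$ signed products of the indicators $1_{Q_j}$, and apply Lemma 3.1 to each product. With $\xi=2^tt\eta$, we obtain $|\mathrm{Cov}(x_i,x^I)|\le\xi$ for $i\notin I$. Since $r+2=t$, we also obtain $|\mathrm{Cov}(x_0,g_\pm x^I)|\le\xi$ for $0\notin I$.

Removing one factor at a time, the first estimate gives $|\mathrm Ex^I-p^I|\le r\xi$. There are at most $(k+1)^r$ sets $I$, and $(k+1)^rr\xi\le\delta\theta$. Hence, for $g\in\{1,g_+,g_-\}$,
$$\sum_{|I|\le r}|\mathrm Ex^I-p^I|\le\delta\theta,\qquad \sum_{|I|\le r,\ 0\notin I}|\mathrm{Cov}(x_0,gx^I)|\le\delta\theta.\tag{3}$$

*Step 2: truncation.* For $N\subseteq\{0,\dots,m\}$, the Bonferroni inequalities state that
$$\prod_{i\in N}(1-x_i)=\sum_{I\subseteq N,\ |I|<r}(-1)^{|I|}x^I+R_N,\qquad |R_N|\le e_N:=\sum_{I\subseteq N,\ |I|=r}x^I.\tag{4}$$
Taking expectations over independent bits shows that (4) also holds with the numbers $p_i$ in place of the $x_i$.

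Suppose that $\sum_{i\in N}p_i\le b+1$. Then
$$\sum_{I\subseteq N,\ |I|=r}p^I\le\frac{(b+1)^r}{r!}\le(e/4)^{4b+4}\le e^{-b}\le\delta .$$
Together with (3) and both forms of (4), this gives
$$\mathrm Ee_N\le2\delta,\qquad \mathrm E\prod_{i\in N}(1-x_i)\le\prod_{i\in N}(1-p_i)+4\delta.\tag{5}$$

*Step 3: the failure frequencies have a small sum.* Suppose that $\sum_{i=0}^mp_i>b+1$. Since each $p_i\le1$, some $N$ has its sum in $(b,b+1]$. By (5), $\mathrm E1_S\le e^{-b}+4\delta\le5\delta$. Proposition 2.1 then gives $\psi(F\cup S)\le5\delta/\sigma<\varepsilon$, contrary to the hypothesis. Therefore (5) applies to $N=\{1,\dots,m\}$, and we fix this $N$.

*Step 4: $Q$ thins both classes almost equally.* Let $g$ be an anchor. By (3) with the function $1$, and by (5),
$$|\mathrm{Cov}(x_0,gR_N)|\le\mathrm E[x_0e_N]+p\,\mathrm Ee_N\le2p\,\mathrm Ee_N+\delta\theta\le5\delta p.$$
Adding the other terms of (4) and using (3) again, we get $|\mathrm{Cov}(x_0,g1_{S\setminus Q})|\le6\delta p$. Since $1_S=(1-x_0)1_{S\setminus Q}$, this means that
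$$\big|\mathrm E[g1_S]-(1-p)\,\mathrm E[g1_{S\setminus Q}]\big|\le6\delta p.$$

For the two anchors, these expectations are the arguments $u$ and $v$ of $\psi$. Proposition 2.1 yields
$$\psi(F\cup S)\le(1-p)\,\psi(F\cup(S\setminus Q))+12\delta p/\sigma,$$
which is (2). If deleting $Q$ did not increase the value, (2) and $p>0$ would force $\chi^2(F\cup S)\le\varepsilon n/2$, a contradiction. ∎

The error in Step 4 is proportional to $p$. This is why $t$ need not grow when failures are rare.

### Counting Clusters and Candidates

A cluster may be built through many levels of merging, and one might expect each level to multiply the number of clusters by a power of $d$. In fact only the first test costs a factor of $d$. Put
$$L=6k\nu(k+1)^{2t}.$$

**Lemma 3.2** There are at most $2dL^{s-1}$ clusters with $s$ tests. Every node has at most $2(2L)^k$ candidates.

**Proof:** In a list of at most $k$ tests, call an entry *forced* if it lies in $H(g1_T)$, where $g\in\{1,g_+,g_-\}$ and $T$ is a union of at most $t$ runs of consecutive earlier entries. Given the earlier entries, there are at most $(k+1)^{2t}$ choices of $T$. By Proposition 2.2, there are then at most $L$ choices of a forced entry.

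We claim that a cluster can be listed starting from any prescribed test in it, with all later entries forced. We use induction on its size. A single test needs no argument.

Let the cluster be the union of a linked family of smaller clusters. First list the member that contains the prescribed test, using the inductive hypothesis. While some members are unlisted, split the family into its listed and unlisted members. As the family is linked, there are a union $T$ of listed members and a union $T'$ of unlisted members with $|\mathrm{Cov}(1_T,1_{T'})|\ge\eta$. Thus some unlisted member contains a test of $H(1_T)$. Append the list of that member starting from this test. Each listed member is one run, so the first new entry is forced. The other new entries are forced by induction. This proves the claim and the first bound.

A candidate is listed in the same way, starting from the empty list. While it has an unlisted cluster, take a linked family that contains this cluster and consists of an anchor and clusters of the candidate. Put the anchor and the listed members on one side, and the unlisted members on the other. As before, some unlisted member contains a test that is forced in the next position. Append that member starting from this test.

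Now every entry is forced, including the first. The list and the boundaries between its clusters determine the candidate. Hence at most $(2L)^s$ candidates have $s$ tests. Summing over $0\le s\le k$ gives the second bound. ∎

### Computing the Optimum of a Subtree

The algorithm has four steps.

1. Generate the clusters in order of size, by checking all tuples of at most $t$ smaller clusters with the required total size.
2. Find the *seeds*. These are the sets of at most $t-1$ pairwise disjoint clusters inside $U$, with at most $k$ tests in total, that form a linked family together with one anchor.
3. Starting from the empty set, repeatedly unite a set already obtained with a seed. Keep the result if it is new, its clusters are pairwise disjoint, and it has at most $k$ tests.
4. For the union $S$ of each set obtained, evaluate $F\cup S$ if $|F\cup S|\le k$. Return the best conjunction if its value is at least $\varepsilon n$. Otherwise report that the node is below the threshold.

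**Theorem 3.2** Let every test fail on at least $\theta n$ records, and let $\pi(1-\pi)\ge\sigma$. For any node, let $\mathrm{OPT}$ be the largest chi-squared value among its conjunctions of at most $k$ tests.

If $\mathrm{OPT}\ge\varepsilon n$, the algorithm returns a conjunction of value exactly $\mathrm{OPT}$. Otherwise it correctly reports that $\mathrm{OPT}<\varepsilon n$. It uses
$$n\,d^{O(t)}(k^t\nu)^{O(k)}$$
arithmetic operations, where $t=O(\log(1/\varepsilon\sigma))$ and all implied constants are absolute.

If $k$ is chosen as after Proposition 2.3, the same holds with $\mathrm{OPT}$ taken over conjunctions of every length.

**Proof:** Every seed is a candidate, and so is every set kept in step 3. Conversely, a candidate is a union of seeds, and all the partial unions are kept. Step 3 therefore produces exactly the candidates.

Let $F\cup S$ be optimal, with value at least $\varepsilon n$. Deleting tests of $S$ respects both the node and the length limit, so it cannot increase the value. By Theorem 3.1, $S$ is the union of a candidate, and step 4 evaluates it. If $\mathrm{OPT}<\varepsilon n$, no evaluated conjunction reaches the threshold.

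Fewer than $2^k$ nonempty sequences of positive integers have sum at most $k$. By Lemma 3.2, steps 1 and 2 thus each inspect at most $2^k(2d)^tL^k$ tuples. Each check takes $2^{O(t)}kn$ operations. Step 3 forms at most $4(2L)^{2k}$ unions, and step 4 evaluates at most $2(2L)^k$ conjunctions. This gives the stated cost.

The last assertion follows from Proposition 2.3. ∎

Once a search has found a rule of value at least $\varepsilon n$, Theorem 3.2 decides exactly whether a subtree holds a better one. No valid upper bound prunes more. The algorithm can also be applied directly at the root.

### Listing the Best $N$ Conjunctions

Because Theorem 3.2 holds at every node, Lawler's method [12] applies. After reporting the optimum of a node, divide its other conjunctions into at most $2d$ nodes, according to the first free test on which they differ from the optimum. Keep all the nodes in a priority queue ordered by their optima. The best $N$ conjunctions of value at least $\varepsilon n$ are then found with $O(Nd)$ calls.

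## 4 Results on Random Relations

### Test Data

The experiments in [13] use randomly generated attributes. We analyze records drawn independently from a distribution on $\{0,1\}^d$ of either of two kinds. Both kinds include all product distributions.

- **(A) Dependency degree $\Delta$.** There is a graph of maximum degree $\Delta$ on the attributes such that two disjoint sets of attributes with no edge between them are independent. The graph is unknown, and adjacent attributes may be arbitrarily dependent.
- **(B) Poincaré constant $\gamma$.** Under the distribution, every function $f$ satisfies
$$\mathrm{Var}f\le\gamma\sum_i\mathrm E\,\mathrm{Var}(f\mid A_j,\ j\ne i).$$

For example, consider the Ising model with weights $\exp(\frac12z^{\top}Jz+a^{\top}z)$ on $\{\pm1\}^d$, where $J$ is positive semidefinite, $\|J\|<1$, and $a$ is arbitrary. Eldan et al. [7] prove that it satisfies (B) with $\gamma=1/(1-\|J\|)$.

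### Execution Time

**Theorem 4.1** Fix $\varepsilon$, $\sigma$, and $\Delta$ or $\gamma$. There is a constant $C$ for which the following holds. Let the distribution satisfy (A) or (B), and let it give each value of each attribute probability at least $2\theta$. Draw $n\ge\theta^{-C}\log d$ records.

With probability at least $1-1/d$, for every objective column with $\pi(1-\pi)\ge\sigma$ and every node, the algorithm with no limit on the length takes
$$n\,d^{O(\log(1/\varepsilon\sigma))}\cdot\begin{cases}(1/\theta)^{C/\theta}&\text{under (A)},\\ (1/\theta)^{C/\theta^2}&\text{under (B)}\end{cases}$$
operations. The constant in the exponent of $d$ is absolute.

**Proof:** Note that $\theta\le1/4$, so powers of $1/\theta$ absorb constants. Apply Hoeffding's inequality to single attributes and to pairs. With probability at least $1-1/(2d)$, every value has frequency at least $\theta$, and every empirical correlation is within $\varepsilon\sigma\theta/2$ of the true one.

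Under (A), any $k$ entries in a row of the true correlation matrix have absolute sum at most $\Delta+1$. Under (B), applying the inequality to linear functions shows that this matrix has norm at most $\gamma$, so the sum is at most $\gamma\sqrt k$. The algorithm therefore chooses $k\le k_0$, where $k_0=O(1/\theta)$ under (A) and $k_0=O(1/\theta^2)$ under (B).

Increasing $k$ decreases $\eta$ and cannot decrease $\nu$. It thus suffices to bound $\nu$ for $k=k_0$, where $1/\eta=\theta^{-O(1)}$.

Under the distribution, a signed sum of the indicators of $M$ disjoint conjunctions of at most $k$ tests has variance at most $\kappa M$, for the following $\kappa$.

- Under (A) take $\kappa=(k\Delta+1)/4$, because each term is correlated with at most $k\Delta$ others.
- Under (B) take $\kappa=\gamma k/4$, because at most $kM$ attributes occur and each affects only one term.

Let $M=\lceil2\kappa/\eta^2\rceil$. A signed average $Z$ of $M$ such indicators has true variance at most $\eta^2/2$. Its empirical variance is at most the sample mean of its squared deviation from the true mean, and this squared deviation lies in $[0,4]$. By Hoeffding's inequality, the empirical variance reaches $\eta^2$ with probability at most $\exp(-n\eta^4/32)$.

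There are at most $(2(2d+1)^k)^M$ choices of $Z$. For $C$ large, none of them reaches $\eta^2$, except with probability $1/(2d)$.

A signed average of more than $M$ terms is the mean of its sub-averages of $M$ terms. By convexity, its variance is then below $\eta^2$ as well. Hence $\nu\le M=\theta^{-O(1)}$, and Theorem 3.2 gives the result. ∎

### Effect of the New Bound

Call an upper bound a *selection bound* if its value at $(F,U)$ is at least the chi-squared value of every set $W$ of records with
$$\{\text{records meeting }F\cup U\}\subseteq W\subseteq\{\text{records meeting }F\}.$$
The bounds of [10, 13, 14, 15], applied to $\chi^2$, are selection bounds.

Consider any search that accounts for each conjunction either by examining it or by discarding a node that contains it. A node may be discarded only if a selection bound there is at most the global optimum. The shape of the tree, the order of traversal and the initial conjunction are arbitrary.

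**Theorem 4.2** There is an absolute constant $C$ for which the following holds. Let $d^{-1/2}\le q\le1/20$, and draw $n\ge d^C$ records as in Example 1.1. With probability at least $1-1/d$:

1. Every such search examines or discards at least $(qd/6)^{\lfloor1/(20q)\rfloor}$ conjunctions and nodes in total.
2. Our algorithm finds the exact optimum in $n\,d^{C}$ operations.

For $q=d^{-1/2}$, the first quantity is $2^{\Omega(\sqrt d\log d)}$.

**Proof:** Take $\varepsilon=1/4$, $\sigma=1/5$, $\theta=q/2$ and $k=d$. Then $t$ is an absolute constant and $1/\eta=d^{O(1)}$. By Hoeffding's inequality and a union bound over the $3^d$ conjunctions, we may assume that every cell frequency of every contingency table is within $\eta/10<0.001$ of its expectation.

Under the distribution, a conjunction on $A_1,A_2$ has $\psi=1/3$ if it tests both, and $\psi=0$ otherwise. Tests on the other attributes multiply $u$ and $v$ by a common factor, so they cannot raise $\psi$. By (1), the empirical optimum of $\psi$ lies between $0.3$ and $0.4$.

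*Part 1.* Call the tests $A_i=0$ with $i\ge3$ *common*, and put $\ell=\lfloor1/(20q)\rfloor$ and $w=\lceil5/q\rceil$. Suppose that a node $(F,U)$ contains a conjunction made of $\ell$ common tests. Then $F$ excludes at most $0.026n$ positive records.

If $F\cup U$ includes $w$ common tests, at most $0.005n$ negative records meet it. Let $W$ consist of these negative records and the positive records meeting $F$. Since $\psi(\pi,0)=1$, Proposition 2.1 gives $\psi\ge1-5\cdot0.031>0.8$ for $W$. Such a node cannot be discarded.

Thus a discarded node contains at most $\binom w\ell$ of the $\binom{d-2}\ell$ conjunctions made of $\ell$ common tests. The count in part 1 is therefore at least
$$\binom{d-2}{\ell}\Big/\binom w\ell\ge\Big(\frac{d-2}{w}\Big)^{\ell}\ge(qd/6)^\ell.$$

*Part 2.* Every covariance used by the algorithm is within less than $\eta$ of its true value. The conditional attributes are independent, so no family of tests on distinct attributes is linked, and all clusters are single tests. A test on $A_i$ with $i\ge3$ is independent of $Y$ and all the other attributes jointly, so it lies in no seed. The algorithm inspects $O(d^t)$ tuples and evaluates at most nine conjunctions. ∎

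### Limits of Further Improvement

The exponential time hypothesis (ETH) says that 3-SAT cannot be solved in time subexponential in the number of variables. We first show that the dependence on redundancy cannot simply be dropped.

**Proposition 4.1** Under ETH, for no computable $f$ can the task of Theorem 3.2 be solved on all relations in time $f(k)(nd)^{o(k)}$. This holds even for $\varepsilon=1$ and $\theta=\sigma=1/4$.

**Proof:** Take a graph with $d$ vertices. For each vertex $z$, create a negative record in which $A_i=0$ exactly when $i$ dominates $z$. Add $d$ all-zero negative records and $2d$ all-one positive records.

A conjunction has $\chi^2=n$ exactly when it selects precisely one class. It selects the positive class exactly when it consists of the tests $A_i=1$ over a dominating set. It can select the negative class only if a single vertex dominates the graph. So the value $n$ is reached with at most $k$ tests exactly when there is a dominating set of size at most $k$. Under ETH, this cannot be decided in time $f(k)d^{o(k)}$ [5]. ∎

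Next, the last factor of Theorem 4.1 under (A) is optimal up to a logarithm in the exponent.

**Proposition 4.2** Assume ETH for randomized algorithms. For $\sigma=1/5$ and some fixed $\varepsilon>0$, the factor $(1/\theta)^{C/\theta}$ in Theorem 4.1 cannot be replaced by $2^{o(1/\theta)}$ for any algorithm, even on independent attributes.

**Proof:** Let $c>0$ be a small constant. Given a graph on a vertex set $V$, put $d=\lceil|V|/c\rceil$ and regard $V$ as a subset of $\{1,\dots,d\}$. Let each attribute be $1$ independently with probability $1/d$, and let $Z$ be the set of attributes equal to $1$.

Make a record positive with probability $5/8$ if $|Z|=1$, with probability $1/4$ if $|Z|=2$, and with probability $1/2$ otherwise. Add $1/d^2$ to this probability if $Z$ is a single vertex of $V$. Subtract $2(d-1)/d^2$ if $Z$ is an edge.

Let $X_W$ be the conjunction of the tests $A_i=0$ for $i\notin W$, and write $|W|=xd$. It holds with probability $s=(1-1/d)^{d-|W|}$. A given singleton $Z$ has probability $\mu=(1-1/d)^{d-1}/d$, and a given pair has probability $\mu/(d-1)$. Hence, under the distribution, $\pi=1/2+O(1/d)$ and
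$$\mathrm{Cov}(Y,1_{X_W})=D(|W|)+\frac{\mu}{d^2}\,\varphi(W),\qquad D(xd)=\frac{x(1-x)}{8e}+O(1/d).$$
Here $\varphi(W)$ is $|W\cap V|$ minus twice the number of edges inside $W\cap V$. The term containing $\varphi$ is $O(1/d)$.

We have $\psi=\mathrm{Cov}^2/(\pi(1-\pi)s(1-s))$. For large $d$, this exceeds an absolute constant $2\varepsilon$ when $|W|=\lfloor d/2\rfloor$. It is $O(c)$ when $x\le c$, and also when $x\ge1-c$ by Proposition 2.1. A conjunction containing a test $A_i=1$ has $\psi=O(1/d)$.

Draw polynomially many records, so that with high probability all empirical values of $\psi$ are within $d^{-4}$ of the true ones. For small $c$, the empirical optimum is then at least $\varepsilon$ and is attained by some $X_W$ with $c\le x\le1-c$. In this range the covariance is bounded below by a positive constant.

The integer $\varphi(W)$ is largest exactly when $W\cap V$ is a maximum independent set. If $W\cap V$ were not one, we could replace it by one and adjust $W\setminus V$ to keep $|W|$ fixed. This would raise $\psi$ by $\Omega(d^{-3})$, contradicting optimality.

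Since $\theta=1/(2d)$, a faster algorithm would find a maximum independent set in randomized time $2^{o(|V|)}$. The hypothesis excludes this [11]. ∎

Finally, the exponent $\log(1/\varepsilon)$ meets a known barrier, as in [9]. Let the attributes be fair independent bits, and let $Y$ be the parity of $\ell$ of them, flipped with probability $1/4$. The conjunctions on exactly these attributes have $\psi=1/(4(2^\ell-1))$, and all others have at most half this value. An exponent $o(\log(1/\varepsilon))$ would therefore learn sparse noisy parities in time $f(\ell)d^{o(\ell)}$, which no known algorithm does.

## 5 Conclusion

We have replaced the convexity bound by a deletion bound that yields the exact optimum of any subtree, provided that optimum is at least $\varepsilon n$. On weakly dependent attributes, the exponent of $d$ depends only on the strength of the rule and the balance of the classes.

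Section 3 never uses the fact that $Y$ is Boolean. For $Y$ with values in $[0,1]$, put $u=\mathrm E[Y1_S]$ and $v=\mathrm E[(1-Y)1_S]$. Then $\pi(1-\pi)$ times the expression (1) is the interclass variance. Theorem 3.2 thus also covers this criterion, for which Morishita and Nakaya asked for a pruning method.

Our guarantees are asymptotic. The constants in $t$ and $\eta$ are large, and we have not run experiments. It remains open whether they can be made practical, and what can be done exactly when one hidden factor influences most of the attributes.
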